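# A Sharp Sample Size Threshold for the Inverse Decomposition of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolinsky and Zuk showed that a positive definite $n\times n$ matrix splits uniquely as $A=B^{-1}+C$, with $C$ in a given $m$-dimensional subspace and $B$ orthogonal to it. When $A$ is the precision matrix of a Gaussian market, $C$ is the optimal strategy for exponential utility. We determine how many independent observations are needed to learn $C$.

Suppose that the spectrum of $BA$ is bounded above and away from zero. Then the component computed from the covariance of $N$ observations has a phase transition at $N=\operatorname{tr}((BC)^2)$. Above this value it loses only $O(m/N)$ in certainty equivalent, however large $n$ is, and even if the sample covariance is singular. Below it, for $m\ll N$, a fixed fraction of the optimal value is lost. Success can be certified from the data, with no assumption on the covariance.

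We prove that no estimator improves the rate, and that no estimator avoiding infinite losses improves the threshold in general. Finally, we show that the worst case over all covariances requires order $n^2$ observations for every subspace containing a matrix of rank proportional to $n$, even when $m=1$.

**Key words.** inverse-based matrix decomposition, log-determinant optimization, sample complexity, phase transition, random matrices, exponential utility maximization

**MSC codes.** 15B48, 60B20, 62C20, 90C25, 91G10

## 1. Introduction

We consider the problem of recovering the decomposition $A=(B^*)^{-1}+C^*$ of Dolinsky and Zuk [3] from data. Here $C^*$ belongs to a subspace $\mathcal S$ of dimension $m$, the matrix $B^*$ is positive definite and orthogonal to $\mathcal S$, and $A$ is known only through $N$ independent observations of a Gaussian vector with covariance $A^{-1}$. Our main result is that the natural estimator of $C^*$ attains the parametric error $m/N$ as soon as $N$ exceeds
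$$\chi=\operatorname{tr}\big((B^*C^*)^2\big),$$
and that it fails below this value. The size $n$ of the matrix plays no role.

The question is raised at the end of [3], where it is proposed to combine perturbation bounds with an error bound for an estimator of $A$. Since the inverse sample covariance has relative Frobenius error of order $n/\sqrt N$, that route requires $N\gg n^2$. Going further means using a sample covariance that is far from the truth. In that regime plug-in estimators are usually biased, both for smooth functionals of the covariance [11] and for mean-variance portfolios [4, 8].

The decomposition is an exception. To leading order, sampling noise multiplies a strategy by a scalar that solves the Marchenko–Pastur equation [13]. At the optimum, the orthogonality relation $\operatorname{tr}(B^*C^*)=0$ says exactly that $1$ is a root of this equation. It is the relevant root when $N>\chi$, and a second root takes over when $N<\chi$.

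The closest earlier work is of three kinds. For $N\ge n$ our estimator is the Lagrange multiplier of the dual likelihood estimator, studied for fixed $n$ by Kauermann [9]. Finite-sample bounds based on self-concordance are given in [16] for averages of independent losses, a form that our objective does not have. Deterministic equivalents for resolvents are a standard part of random matrix theory [10, 17], and a similar change of root occurs for rank one spherical integrals [6]. From [17] we take the method of combining Gaussian integration by parts with the Poincaré inequality. To our knowledge, neither the absence of bias nor the threshold has been noticed for this decomposition.

We complement the main theorem with three lower bounds that apply to all estimators. The first shows that the threshold cannot be lowered in general, not even by a constant factor, without risking utility $-\infty$. The second shows that the rate $m/N$ is optimal. The third concerns the worst case over all covariances. There the dimension of $\mathcal S$ stops mattering: once $\mathcal S$ contains one matrix of rank at least $n/2$, accuracy $\varepsilon$ needs order $n^2/\varepsilon$ observations. This rests on a formula for the Laplacian of the optimal value on the cone of positive definite matrices.

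**Outline.** Section 2 states and proves the threshold theorem. Section 3 contains the lower bounds and the worst-case rate. Section 4 translates the results to exponential utility maximization, and Section 5 concludes. Three lemmas on Gaussian matrices are proved in Appendix A.

## 2. Threshold Theorem

We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices. We set $\log\det=-\infty$ on symmetric matrices that are not positive definite. Throughout, $\mathcal S\subset\mathbb S^n$ is a subspace of dimension $m\ge1$ with $\mathcal S\cap\mathbb S^n_+=\{0\}$. For $\Sigma\in\mathbb S^n_+$ and $C\in\mathcal S$ let
$$u_\Sigma(C):=\tfrac12\log\det\big(I-\Sigma^{1/2}C\Sigma^{1/2}\big).$$

Let $\Sigma\in\mathbb S^n_{++}$ and $A=\Sigma^{-1}$. By [3, Theorem 2.1] there is exactly one pair $B^*\in\mathbb S^n_{++}\cap\mathcal S^\perp$, $C^*\in\mathcal S$ with $A=(B^*)^{-1}+C^*$. Moreover, $C^*$ is the unique maximizer of $u_\Sigma$, and the pair depends analytically on $A$ [3, Appendix A]. We measure the error of $C\in\mathcal S$ by its *regret*
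$$\mathcal R_\Sigma(C):=u_\Sigma(C^*)-u_\Sigma(C)\in[0,\infty].$$

Let $b_1,\dots,b_n>0$ be the eigenvalues of $B^*A=I+B^*C^*$. They sum to $n$. Define
$$\chi:=\sum_i(b_i-1)^2=\operatorname{tr}\big((B^*C^*)^2\big),\qquad \omega:=\max_i\max\{b_i,1/b_i\}.$$
Thus $\omega$ is the least number with $\omega^{-1}I\preceq I-\Sigma^{1/2}C^*\Sigma^{1/2}\preceq\omega I$. Since $u_\Sigma(C^*)=\frac12\sum_i(b_i-1-\log b_i)$,
$$\frac{\chi}{4\omega}\le u_\Sigma(C^*)=\mathcal R_\Sigma(0)\le\frac{\omega\chi}{4}.\tag{2.1}$$

We observe independent vectors $Z^1,\dots,Z^N\sim\mathcal N(0,\Sigma)$ and form $\hat\Sigma=\frac1N\sum_jZ^j(Z^j)^\top$. If $u_{\hat\Sigma}$ has a unique maximizer on $\mathcal S$, we call it $\hat C$ and let $\hat\omega$ be the least number with
$$\hat\omega^{-1}I\preceq I-\hat\Sigma^{1/2}\hat C\hat\Sigma^{1/2}\preceq\hat\omega I.$$
Otherwise we set $\hat C=0$ and $\hat\omega=\infty$. For $N\ge n$, $\hat C$ is the $\mathcal S$-component of $\hat\Sigma^{-1}$.

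**Theorem 2.1 (Sample size threshold).** *Let $\Sigma\in\mathbb S^n_{++}$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.*

**(i)** *For every $\omega_0\ge1$ there is $K$, depending only on $\omega_0$, such that*
$$\mathbb P\big(\hat\omega\le\omega_0\ \text{ and }\ \mathcal R_\Sigma(\hat C)>\varepsilon\big)\le\frac{Km}{N\varepsilon}.$$

**(ii)** *If $\chi\le(1-\delta)N$, then*
$$\mathbb P\big(\hat\omega>K\ \text{ or }\ \mathcal R_\Sigma(\hat C)>\varepsilon\big)\le\frac{Km}{N\varepsilon}.$$

**(iii)** *If $\chi\ge(1+\delta)N$, then*
$$\mathbb P\big(\mathcal R_\Sigma(\hat C)<\chi/K\big)\le\frac{Km}{N}.$$

*In* (ii) *and* (iii), *$K$ depends only on $\delta$ and on an upper bound for $\omega$.*

Part (i) assumes nothing about $\Sigma$. It says that a well-conditioned solution of the empirical problem can be trusted. Parts (ii) and (iii) locate the sample size at which the estimator starts to work.

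### 2.1. Auxiliary results

For invertible $V$, the substitution $(\Sigma,\mathcal S,Z^j)\mapsto(V\Sigma V^\top,V^{-\top}\mathcal SV^{-1},VZ^j)$ preserves the regret, the numbers $b_i$ and $\hat\omega$. We may therefore assume in proofs that $\Sigma=I$ and that $B^*$ and $C^*$ are diagonal. We write $\tilde F:=(B^*)^{1/2}F(B^*)^{1/2}$.

Let $\psi(d):=-d-\log(1-d)$ for $d<1$, and $\psi(d):=\infty$ otherwise. Then $\psi(d)\ge d^2/(2+2|d|)$ for all $d$, and $\psi(d)\le d^2$ for $|d|\le\frac12$. For $D\in\mathcal S$ we have $\operatorname{tr}\tilde D=0$, and hence
$$\mathcal R_\Sigma(C^*+D)=\tfrac12\operatorname{tr}\psi(\tilde D).\tag{2.2}$$

The first lemma is the usual Newton decrement bound [14].

**Lemma 2.2.** *Let $T$ be an injective linear map from $\mathcal S$ to symmetric matrices. Suppose that $|\operatorname{tr}T(D)|\le\lambda\|T(D)\|_F$ on $\mathcal S$, with $\lambda\le\frac14$. Then $D\mapsto\log\det(I-T(D))$ has a unique maximizer, and at this point $\|T(D)\|_F\le4\lambda$.*

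*Proof.* With $x=\|T(D)\|_F$, the objective equals $-\operatorname{tr}T(D)-\operatorname{tr}\psi(T(D))$, which is at most $\lambda x-x^2/(2+2x)$. It vanishes at $D=0$ and is negative for $x>4\lambda$. It is also upper semicontinuous, and strictly concave where finite. ∎

In the next three lemmas $X$ is an $n\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. For a real $n\times n$ matrix $F$ define the norms
$$|F|_N:=\Big(\|F\|_F^2+\frac{(\operatorname{tr}F)^2}{N}\Big)^{1/2},\qquad\|F\|_*:=\|F\|_2+\frac{|F|_N}{\sqrt N}.$$
The first is Euclidean, and $\|F\|_*\le2|F|_N$.

**Lemma 2.3 (Embedding).** *There is an absolute constant $K_0\ge1$ with the following property. If $N\ge K_0m$, then on an event $\mathcal G$ of probability at least $1-K_0e^{-N/K_0}$, every $D\in\mathcal S$ satisfies*
$$\|X^\top DX\|_F\ge\frac{|D|_N}{K_0},\qquad\frac{\|D\|_*}{K_0}\le\|X^\top DX\|_2\le K_0\|D\|_*.$$

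For each $\eta\in(0,\frac14]$ fix a smooth function $f$ on $\mathbb R$ such that $f$ and $f'$ are positive and bounded, and $f(x)=1/(1-x)$ for $x\le1-\eta$. For $C\in\mathbb S^n$ put
$$G_C:=f(X^\top CX),\qquad\beta_C:=\frac{\operatorname{tr}G_C}{N},\qquad\bar\beta_C:=\mathbb E\beta_C,\qquad Y_C(F):=\operatorname{tr}(G_CX^\top FX).$$

**Lemma 2.4 (Resolvent estimates).** *Let $L\ge1$, $\|C\|_*\le L$, and let $F$ be any real $n\times n$ matrix. The following hold with $K$ depending only on $L$ and $\eta$.*

**(i)** *$\mathbb P(\|CX\|_2>2L)\le e^{-N/2}$, $\operatorname{Var}\beta_C\le K/N^2$, and $\operatorname{Var}Y_C(F)\le K|F|_N^2/N$.*

**(ii)** *If $\mathbb P\big(\lambda_{\max}(X^\top CX)\ge1-\eta\big)\le Le^{-N/L}$, then*
$$\big|\mathbb EY_C\big((I-\bar\beta_CC)F\big)-\bar\beta_C\operatorname{tr}F\big|\le\frac{K\|F\|_F}{\sqrt N},\tag{2.3}$$
$$\big|N(\bar\beta_C-1)-\mathbb EY_C(C)\big|\le K.\tag{2.4}$$

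**Lemma 2.5 (Largest eigenvalue).** *Let $C\in\mathbb S^n$ and $\gamma>0$ satisfy $\gamma C\prec I$. Let $g\in\mathbb R^n$ and $h\in\mathbb R^N$ be independent standard Gaussian vectors. Then for every $t\in\mathbb R$,*
$$\mathbb P\big(\lambda_{\max}(X^\top CX)>t\big)\le2\,\mathbb P\Big(\frac{|h|^2}{N\gamma}+\frac{g^\top C(I-\gamma C)^{-1}g}{N}\ge t\Big).$$

### 2.2. Proof of Theorem 2.1

Take $\Sigma=I$ and $X=N^{-1/2}(Z^1,\dots,Z^N)$. The matrices $\hat\Sigma^{1/2}C\hat\Sigma^{1/2}$ and $X^\top CX$ have the same nonzero eigenvalues, so
$$u_{\hat\Sigma}(C)=\tfrac12\log\det(I_N-X^\top CX).$$
The letter $K$ denotes constants that depend only on the permitted parameters and may change from line to line. We may assume $N\varepsilon\ge Km$, with $\varepsilon=1$ in part (iii), since otherwise the claims are trivial. In particular Lemma 2.3 applies. Step 1 proves part (i), and Steps 2–5 prove parts (ii) and (iii).

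*Step 1: A well-conditioned empirical solution is accurate.* Let $\eta=1/(4\omega_0)$, $L=2K_0\omega_0$ and $\mathcal K=\{C\in\mathcal S:\|C\|_*\le L\}$. Let $\phi$ be a primitive of $f$, and let $C_0$ minimize the deterministic function $C\mapsto\mathbb E\operatorname{tr}\phi(X^\top CX)$ on $\mathcal K$. The derivative of this function at $C$ is $\mathbb EY_C$, so
$$\mathbb EY_{C_0}(C-C_0)\ge0,\qquad C\in\mathcal K.\tag{2.5}$$
Let $\xi$ be the norm of the linear functional $Y_{C_0}-\mathbb EY_{C_0}$ on $(\mathcal S,|\cdot|_N)$. Summing Lemma 2.4(i) over an orthonormal basis gives $\mathbb E\xi^2\le Km/N$.

On $\mathcal G\cap\{\hat\omega\le\omega_0\}$ the spectrum of $X^\top\hat CX$ lies in $[1-\omega_0,1-4\eta]$. Hence $\|\hat C\|_*\le L/2$, and the optimality of $\hat C$ reads $Y_{\hat C}=0$ on $\mathcal S$. For symmetric $M,M'$ with spectra in an interval $J$, expansion in the two eigenbases gives
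$$\operatorname{tr}\big((f(M)-f(M'))(M-M')\big)\ge\big(\min\nolimits_Jf'\big)\|M-M'\|_F^2.$$
Using this with $J=[-K_0L,K_0L]$, together with Lemma 2.3 and (2.5), we obtain
$$|\hat C-C_0|_N^2/K\le(Y_{\hat C}-Y_{C_0})(\hat C-C_0)\le\xi\,|\hat C-C_0|_N.$$
Thus $|\hat C-C_0|_N\le K\xi$ on this event. It remains to compare $C_0$ with $C^*$.

Choose $\xi_0>0$, depending only on $\omega_0$, so small that on
$$\mathcal E:=\mathcal G\cap\{\hat\omega\le\omega_0,\ \xi\le\xi_0,\ \|C_0X\|_2\le2L\}$$
we have $\|C_0\|_*<L$ and $\lambda_{\max}(X^\top C_0X)\le1-2\eta$. The event $\{\hat\omega\le\omega_0\}\setminus\mathcal E$ has probability at most $Km/N$. So we are done if $\mathbb P(\mathcal E)\le1/N$, and we assume the contrary. Then $C_0$ is an interior point of $\mathcal K$, and $\mathbb EY_{C_0}=0$ on $\mathcal S$.

Fix $r>0$ with $4Lr+Lr^2<\eta$. Every $X$ within Frobenius distance $r$ of $\mathcal E$ satisfies $\lambda_{\max}(X^\top C_0X)<1-\eta$. By Gaussian concentration [12], the remaining matrices have probability at most $e^{-Nr^2/4}/\mathbb P(\mathcal E)\le Ne^{-Nr^2/4}$. Hence Lemma 2.4(ii) applies to $C_0$, with a larger constant in place of $L$.

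By (2.4), $|\bar\beta_{C_0}-1|\le K/N$. Set $C_1=\bar\beta_{C_0}C_0\in\mathcal S$, so that $\|C_1-C_0\|_F\le K/\sqrt N$. Let $e$ be a unit eigenvector of $C_1$ with eigenvalue $c$. Taking $F=ee^\top$ in (2.3) gives $(1-c)\,\mathbb EY_{C_0}(ee^\top)\ge\frac12$, while $0<\mathbb EY_{C_0}(ee^\top)\le K$. Therefore $I/K\preceq I-C_1\preceq KI$.

Now take $F=(I-C_1)^{-1}D$ in (2.3). This gives
$$\big|\operatorname{tr}\big((I-C_1)^{-1}D\big)\big|\le K\|D\|_F/\sqrt N,\qquad D\in\mathcal S.$$
Lemma 2.2, with $T(D)=(I-C_1)^{-1/2}D(I-C_1)^{-1/2}$, yields $\|C^*-C_1\|_F\le K/\sqrt N$. Consequently $B^*\preceq KI$, and $\|\hat C-C^*\|_F\le K(\xi+N^{-1/2})$ on $\mathcal E$. By (2.2) the regret is at most $\varepsilon$ on $\mathcal E\cap\{\xi^2\le\varepsilon/K\}$. Markov's inequality completes the proof of part (i).

*Step 2: The Marchenko–Pastur function at the optimum.* From now on write $C=C^*$ and $B=B^*=(I-C)^{-1}$. Put $a_i=b_i-1$. Then $\sum_ia_i=0$, $\sum_ia_i^2=\chi$, $|a_i|\le\omega$, and $C$ has eigenvalues $a_i/b_i=a_i-a_i^2/b_i$. Until the last paragraph of the proof we assume $\chi\le8\omega N$. This gives $\|C\|_*\le K$.

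Let $s=\delta/(4\omega)$. For $0<\gamma\le1+s$ we have $I-\gamma C\succeq I/(2\omega)$, and we define
$$z(\gamma):=\frac1\gamma+\frac1N\operatorname{tr}\big(C(I-\gamma C)^{-1}\big).$$
The eigenvalues of $C(I-\gamma C)^{-1}$ are
$$\frac{a_i}{1-(\gamma-1)a_i}=a_i+\frac{(\gamma-1)a_i^2}{1-(\gamma-1)a_i}.\tag{2.6}$$
Because $\sum_ia_i=0$, we arrive at the key factorization
$$z(\gamma)-1=\frac{1-\gamma}{\gamma}\big(1-\rho(\gamma)\big),\qquad\rho(\gamma):=\frac1N\sum_i\frac{\gamma a_i^2}{1-(\gamma-1)a_i}.\tag{2.7}$$
The $i$th summand equals $a_i^2/(b_i/\gamma-a_i)$. So $\rho$ is nondecreasing, and $\rho(1)=\chi/N$.

In case (ii) let $\gamma_0=1+s$, and in case (iii) let $\gamma_0=1-s$. Then, respectively,
$$\rho(\gamma_0)\le(1-\delta)\frac{4+\delta}{4-\delta}\le1-\frac\delta2,\qquad\rho(\gamma_0)\ge(1+\delta)\frac{4-\delta}{4+\delta}\ge1+\frac\delta5.$$
In both cases (2.7) gives $z(\gamma_0)\le1-3\eta$, where $\eta:=s\delta/15$.

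Apply Lemma 2.5 with $\gamma=\gamma_0$ and $t=1-2\eta$. The random variable on the right has mean $z(\gamma_0)$, so Bernstein's inequality (A.1) gives
$$\mathbb P\big(\lambda_{\max}(X^\top CX)\ge1-\eta\big)\le Ke^{-N/K}.$$
Hence Lemma 2.4(ii) applies to $tC$ for all $t\in[0,1]$, with uniform constants.

*Step 3: Selection of the root.* Let $\gamma(t)=t\bar\beta_{tC}$. This function is continuous on $[0,1]$ and vanishes at $0$. Whenever $0<\gamma(t)\le1+s$, we may replace $F$ by $(I-\gamma(t)C)^{-1}F$ in (2.3), which gives
$$\big|\mathbb EY_{tC}(F)-\bar\beta_{tC}\operatorname{tr}\big((I-\gamma(t)C)^{-1}F\big)\big|\le K\|F\|_F/\sqrt N.\tag{2.8}$$
Taking $F=tC$ and using (2.4), we get
$$\big|\bar\beta_{tC}-\gamma(t)\,z(\gamma(t))\big|\le K/N.\tag{2.9}$$
If $\gamma(t)=\gamma_0$ for some $t\le1$, then $\gamma_0\le\bar\beta_{tC}\le\gamma_0(1-3\eta)+K/N$. This is false for large $N$. Therefore $\bar\beta:=\bar\beta_C<\gamma_0$.

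In case (iii) this says $\bar\beta<1-s$. In case (ii), (2.7) and (2.9) give $|1-\bar\beta|\,(1-\rho(\bar\beta))\le K/N$. Since $\rho(\bar\beta)\le1-\delta/2$, it follows that $|\bar\beta-1|\le K/N$.

Next we describe the empirical gradient. Put $M:=\bar\beta(\bar\beta-1)C(I-\bar\beta C)^{-1}$. Then
$$\|M\|_2\le K,\qquad\|M\|_F\le K|\bar\beta-1|\sqrt N.\tag{2.10}$$
For $D\in\mathcal S$, the relation $\operatorname{tr}\tilde D=0$ gives $\bar\beta\operatorname{tr}((I-\bar\beta C)^{-1}D)=\operatorname{tr}(M\tilde D)$. It also gives $|\operatorname{tr}D|=|\operatorname{tr}((B-I)D)|\le\sqrt\chi\,\|D\|_F$. So the norms $|D|_N$, $\|D\|_F$ and $\|\tilde D\|_F$ agree on $\mathcal S$ up to a factor $K$. Summing Lemma 2.4(i) and the square of (2.8) over an orthonormal basis, we find a random variable $\xi$ with
$$\big|Y_C(D)-\operatorname{tr}(M\tilde D)\big|\le\xi\|\tilde D\|_F\quad\text{for all }D\in\mathcal S,\qquad\mathbb E\xi^2\le Km/N.\tag{2.11}$$

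Let $\Omega=\mathcal G\cap\{\lambda_{\max}(X^\top CX)<1-\eta\}$. On $\Omega$ the matrix $G=G_C$ equals $(I-X^\top CX)^{-1}$ and satisfies $I/K\preceq G\preceq KI$. With $T(D):=G^{1/2}X^\top DXG^{1/2}$ we have on $\Omega$
$$2u_{\hat\Sigma}(C+D)-2u_{\hat\Sigma}(C)=\log\det(I-T(D))=-Y_C(D)-\operatorname{tr}\psi(T(D)).\tag{2.12}$$

*Step 4: Above the threshold.* In case (ii), (2.10) and (2.11) give $|Y_C(D)|\le\xi'\|\tilde D\|_F$, where $\xi'=\xi+K/\sqrt N$. On $\Omega$ we also have $\|T(D)\|_F\ge\|\tilde D\|_F/K$. Hence Lemma 2.2 applies on $\Omega\cap\{\xi'^2\le\varepsilon/K\}$, with $\lambda$ a constant multiple of $\xi'$.

It shows that the empirical maximizer $\hat C=C+D$ exists and is unique, with $\|T(D)\|_F\le\frac12$ and $\|\tilde D\|_F^2\le\varepsilon/4$. The first bound gives $\hat\omega\le K$, because $I-X^\top\hat CX=G^{-1/2}(I-T(D))G^{-1/2}$. The second gives $\mathcal R_\Sigma(\hat C)\le\varepsilon$ by (2.2). Markov's inequality proves part (ii).

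*Step 5: Below the threshold.* In case (iii), consider the event $\Omega\cap\{\beta_C\le1-s/2,\ \xi\le1\}$. It has probability at least $1-Km/N$. On it, $T(C)=G-I$ has operator norm at most $K$, and $Y_C(C)=N(\beta_C-1)\le-sN/2$. For $D=\theta C$ with a small constant $\theta>0$, the quantity (2.12) is therefore at least $\theta sN/2-K\theta^2N\ge N/K$.

If $u_{\hat\Sigma}$ has no unique maximizer, then $\hat C=0$ and the claim follows from (2.1). Otherwise write $\hat C=C+D$. By (2.12) and (2.11),
$$N/K\le-Y_C(D)\le|\operatorname{tr}(M\tilde D)|+\|\tilde D\|_F.$$
Let $R=\mathcal R_\Sigma(\hat C)$, and let $d_i$ be the eigenvalues of $\tilde D$. By (2.2), $\sum_i\min\{d_i^2,|d_i|\}\le8R$. Split $\tilde D$ into the part with $|d_i|\le1$ and the rest, and pair these with the Frobenius and operator bounds in (2.10). This gives $N/K\le K\sqrt{NR}+KR$. Hence $R\ge N/K$, which is the claim since $\chi\le8\omega N$.

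Finally, let $\chi>8\omega N$. By (2.6) with $\gamma=\frac12$, the variable $2|h|^2+g^\top C(I-C/2)^{-1}g$ has mean
$$2N-\sum_i\frac{a_i^2}{2+a_i}\le-\frac{\chi}{4\omega}$$
and variance at most $8N+8\chi$. Lemma 2.5 and Chebyshev's inequality show that $X^\top CX\preceq0$ with probability at least $1-K/N$. In that case adding $C\ne0$ to a matrix never decreases $u_{\hat\Sigma}$, so there is no unique maximizer. Then $\hat C=0$, and (2.1) completes the proof. ∎

**Remark 2.6.** Define the *certified rule* to be $\hat C$ if $\hat\omega\le\omega_0$, and $0$ otherwise. Since $u_\Sigma(C^*)\ge0$, part (i) shows that for *every* $\Sigma$ its value $u_\Sigma$ is at least $-\varepsilon$ with probability at least $1-Km/(N\varepsilon)$. By part (ii) it is $\varepsilon$-optimal above the threshold, with a probability bound of the same form, once $\omega_0$ is large enough in terms of $\omega$ and $\delta$.

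## 3. Lower Bounds and the Worst Case

A *rule* is any measurable function $\check C$ of $Z^1,\dots,Z^N$ with values in $\mathcal S$.

### 3.1. The threshold

Let $\chi_+:=\sum_{b_i>1}(b_i-1)^2$. With fewer than $\chi_+$ observations, one extra risk factor can remain hidden and still make every nearly optimal choice infinitely bad. Example 4.2 shows that $\chi_+/\chi$ can be arbitrarily close to $1$.

**Theorem 3.1 (A hidden risk factor).** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $N\le(1-\delta)\chi_+$, and let $\check C$ be a rule with*
$$\mathbb P_\Sigma\big(\mathcal R_\Sigma(\check C)>c\chi_+/\omega^2\big)\le c.$$
*Then there is $w\in\mathbb R^n$ such that $\Sigma'=\Sigma+ww^\top$ satisfies $\mathbb P_{\Sigma'}\big(u_{\Sigma'}(\check C)=-\infty\big)\ge\frac14$.*

The proof uses the conditional second moment method for spiked models [1, 18].

*Proof.* Take $\Sigma=I$ and $B=B^*$ diagonal. Here $K$ depends only on $\delta$. Put
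$$\alpha=(1-\delta)^{-1/4},\qquad v_i=\alpha\,\frac{\max\{b_i-1,0\}}{\chi_+},$$
and let $w_i=\pm\sqrt{v_i}$ with independent fair signs. Then $w^\top(B-I)w=\alpha>1$, $|v|^2=\alpha^2/\chi_+$ and $N|v|^2\le\sqrt{1-\delta}$.

Observations with covariance $I+ww^\top$ arise by adding $\zeta_jw$ to standard Gaussian vectors, where $\zeta\sim\mathcal N(0,I_N)$. Let $\mathbb P_1$ be the joint law of $w$, $\zeta$ and the data, conditioned on $|\zeta|^2\le N$. This event has probability at least $\frac12$. Let $\ell_{w,\zeta}$ be the density of the data given $(w,\zeta)$ with respect to $\mathbb P_I$. Then
$$\mathbb E_I[\ell_{w,\zeta}\,\ell_{w',\zeta'}]=\exp\big(\langle w,w'\rangle\langle\zeta,\zeta'\rangle\big).$$
The average of this over independent conditioned copies $\zeta,\zeta'$ is at most $2\exp(N\langle w,w'\rangle^2/2)$. By Hoeffding's inequality, $\mathbb P(|\langle w,w'\rangle|>t|v|)\le2e^{-t^2/2}$. Since $N|v|^2\le\sqrt{1-\delta}$, we obtain
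$$\mathbb E_I\big\|\mathbb E_{w,\zeta}[\ell_{w,\zeta}\,w^{\otimes p}]\big\|^2\le2\,\mathbb E\big[\langle w,w'\rangle^pe^{N\langle w,w'\rangle^2/2}\big]\le K|v|^p,\qquad p\in\{0,4\}.\tag{3.1}$$

Let $\mathcal E=\{\mathcal R_I(\check C)\le c\chi_+/\omega^2\}$. By (3.1) with $p=0$ and the Cauchy–Schwarz inequality, $\mathbb P_1(\mathcal E^c)\le K\sqrt c$. On $\mathcal E$ write $\check C=C^*+D$, and let $D_-\succeq0$ be the negative part of $\tilde D$. Then
$$(I-\check C)^{-1}=B^{1/2}(I-\tilde D)^{-1}B^{1/2}\succeq B-F,\qquad F:=B^{1/2}D_-(I+D_-)^{-1}B^{1/2}.$$
By (2.2), $\|F\|_F^2\le4\omega^2\mathcal R_I(\check C)\le4c\chi_+$. Set $F=0$ off $\mathcal E$. Since $F$ is a function of the data, (3.1) with $p=4$ gives
$$\mathbb E_1(w^\top Fw)^2=\mathbb E_I\big\langle F\otimes F,\ \mathbb E_{w,\zeta}[\ell_{w,\zeta}\,w^{\otimes4}]\big\rangle\le Kc\chi_+|v|^2\le Kc.$$

For small $c$, the event $\mathcal E\cap\{w^\top Fw\le\alpha-1\}$ therefore has $\mathbb P_1$-probability at least $\frac12$. On this event
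$$\det\big(I-(I+ww^\top)\check C\big)=\det(I-\check C)\,\Big(1-w^\top\big((I-\check C)^{-1}-I\big)w\Big)\le0,$$
so $u_{I+ww^\top}(\check C)=-\infty$. Removing the conditioning on $\zeta$ costs a factor of at most $2$. Some choice of signs then gives the claim. ∎

### 3.2. The rate

Let $D_1,\dots,D_m$ be a basis of $\mathcal S$ for which $\tilde D_1,\dots,\tilde D_m$ are orthonormal, and let $P$ be the orthogonal projection onto their span. Define the *effective dimension*
$$\tau(\Sigma):=\sum_{k=1}^m\operatorname{tr}\big((D_kB^*AB^*)^2\big).$$
It does not depend on the basis and is invariant under the substitutions of Section 2.1. For $\Sigma=I$ it equals $\sum_k\|B^*D_kB^*\|_F^2$.

Every orthonormal basis $(H_j)$ of $\mathbb S^n$ satisfies
$$\sum_jH_jFH_j=\tfrac12\big((\operatorname{tr}F)I+F^\top\big).\tag{3.2}$$
For $\Sigma=I$ this gives $\sum_j\|\tilde H_j\|_F^2=\frac12(n^2+\sum_ib_i^2)\le n^2$. Hence any $m$ orthonormal symmetric matrices satisfy
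$$\omega^{-2}m\le\sum_{k=1}^m\|\tilde H_k\|_F^2\le\bar\tau:=\min\{n^2,\omega^2m\}.\tag{3.3}$$
In particular $\omega^{-2}m\le\tau\le\bar\tau$.

**Lemma 3.2.** *Let $A+\Delta\in\mathbb S^n_{++}$ have decomposition $(B',C^*+D)$, and suppose that $\|\tilde\Delta\|_F\le\frac18$. Then*
$$\|\tilde D\|_F\le\tfrac32\|\tilde\Delta\|_F,\qquad\|\tilde D-P\tilde\Delta\|_F\le10\|\tilde\Delta\|_F^2,\qquad\tfrac34B^*\preceq B'\preceq\tfrac32B^*.$$

*Proof.* By a congruence we may take $B^*=I$. In that case [3, Proposition 2.5] states that $\|D\|_F\le x/\sqrt{1-4x+2x^2}$ whenever $x=\|\Delta\|_F<1-1/\sqrt2$. This gives the first bound. So $R=\Delta-D$ has $\|R\|_F\le\frac52x\le\frac13$, and $B'=(I+R)^{-1}$ satisfies the third bound. Finally, apply $P$ to $B'=I-R+R^2B'$. Since $PB'=PI=0$, we get $P\Delta-D=P(R^2B')$, which gives the second bound. ∎

**Proposition 3.3 (Local lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\tau=\tau(\Sigma)$ and $N\ge\bar\tau^2/\tau$. For every rule $\check C$ there is $\Sigma'$ with $\|\Sigma^{1/2}(\Sigma')^{-1}\Sigma^{1/2}-I\|_F\le\sqrt{m/N}$ and $\omega(\Sigma')\le2\omega(\Sigma)$ such that*
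$$\mathbb P_{\Sigma'}\big(\mathcal R_{\Sigma'}(\check C)\ge c\tau/N\big)\ge\tfrac14.$$

Since $\tau\ge\omega^{-2}m$, the rate in Theorem 2.1(ii) is optimal.

*Proof.* We use Assouad's method [19]. Take $\Sigma=I$, and note that $N\ge\bar\tau\ge m$. Choose the basis so that the matrices $B^*D_kB^*$ are also orthogonal. Put $\tau_k=\|B^*D_kB^*\|_F^2$ and $H_k=B^*D_kB^*/\sqrt{\tau_k}$. For a small absolute constant $\theta$ and uniformly random $\sigma\in\{\pm1\}^m$, let the data have precision matrix $I+\Delta$, where
$$\Delta=\frac{\theta}{\sqrt N}\sum_k\sigma_kH_k,\qquad\text{so that}\qquad\langle\tilde\Delta,\tilde D_k\rangle_F=\theta\sigma_k\sqrt{\tau_k/N}.$$
We have $\|\Delta\|_F\le\theta$. Changing one sign changes the law of the data by $O(\theta^2)$ in relative entropy, hence by at most $0.1$ in total variation.

Write $\check C=C^*+E$, and let $\check\sigma_k\in\{\pm1\}$ be a sign of $\langle\tilde E,\tilde D_k\rangle_F$. Then $\mathbb P(\check\sigma_k\ne\sigma_k)\ge0.45$. The sum $\sum_k\tau_k\mathbf 1\{\check\sigma_k\ne\sigma_k\}$ is at most $\tau$ and has mean at least $0.45\tau$. It therefore exceeds $\tau/10$ with probability at least $0.35$. By (3.3) and Markov's inequality, with probability at least $0.3$ we then have both
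$$\|\tilde E-P\tilde\Delta\|_F\ge\theta\sqrt{\frac{\tau}{10N}},\qquad\|\tilde\Delta\|_F^2\le\frac{20\theta^2\bar\tau}{N}\le20\theta^2\sqrt{\frac\tau N}.$$
Fix a value of $\sigma$ for which the conditional probability of this event is at least $0.3$. In the notation of Lemma 3.2, on this event $\|\tilde E-\tilde D\|_F\ge\frac\theta4\sqrt{\tau/N}$. The bounds on $B'$ in that lemma give $\omega(\Sigma')\le2\omega(\Sigma)$. Together with (2.2) for $\Sigma'$ and $\tau\le N$, they also give the bound on the regret. ∎

### 3.3. The worst case

Proposition 3.3 reduces the worst case to the size of $\sup_\Sigma\tau(\Sigma)$. One might expect this to be of order $m$. In fact a single matrix of large rank in $\mathcal S$ forces it to be large.

**Theorem 3.4 (Worst-case rate).** *There are absolute constants $K,c>0$ such that the following hold.*

**(i)** *For every $\Sigma$ and $\varepsilon\in(0,1]$, $\ \mathbb P(\mathcal R_\Sigma(\hat C)>\varepsilon)\le Kn^2/(N\varepsilon)$.*

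**(ii)** *If $\mathcal S$ contains a matrix of rank $r\ge1$, then $\tau(\Sigma)\ge r^2/8$ for some $\Sigma$. Consequently, if $N\ge8n^4/r^2$, then for every rule there is a covariance at which its regret is at least $cr^2/N$ with probability at least $\frac14$.*

*In particular, let $r\ge n/2$ and let $\varepsilon$ be below an absolute constant. Then the least $N$ for which some rule has regret at most $\varepsilon$ with probability at least $\frac45$, for all $\Sigma$, is of order $n^2/\varepsilon$.*

Equip $\mathbb S^n_{++}$ with the metric $\operatorname{tr}((\Sigma^{-1}d\Sigma)^2)$, and let $\mathcal L$ be its Laplace–Beltrami operator. Congruences and inversion are isometries. Put $v(\Sigma):=2\max_{C\in\mathcal S}u_\Sigma(C)\ge0$.

**Lemma 3.5.** *$\mathcal Lv=\tau-\chi/2$.*

*Proof.* It suffices to compute at $\Sigma=I$, where the geodesics are $A=e^{tH}$. We have $v=\varphi(A)-\log\det A$, with $\varphi(A)=\max_{C\in\mathcal S}\log\det(A-C)$. The term $\log\det A$ is linear in $t$. The gradient of $\varphi$ is $B^*$, and by Lemma 3.2 its second derivative in the direction $H$ is $-\|\tilde H-P\tilde H\|_F^2$. Hence
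$$\frac{d^2}{dt^2}\Big|_{t=0}v=\operatorname{tr}(B^*H^2)-\|\tilde H\|_F^2+\|P\tilde H\|_F^2.$$
Sum over an orthonormal basis of $\mathbb S^n$. By (3.2), the three terms contribute $\frac12n(n+1)$, $-\frac12(n^2+n+\chi)$ and $\tau$. ∎

*Proof of Theorem 3.4.* **(i)** Take $\Sigma=I$, assume $N\ge n^2$, and let $H=\hat\Sigma-I$. For symmetric $F$ we have $\mathbb E[HFH]=((\operatorname{tr}F)I+F)/N$. Since $\operatorname{tr}B^*=n$, each of $\|H\|_F^2$, $\|\tilde H\|_F^2$ and $\operatorname{tr}(B^*H^2)$ has mean at most $2n^2/N$. On $\{\|H\|_F\le\frac12\}$, the matrix $\Delta=\hat\Sigma^{-1}-I=-H+H^2\hat\Sigma^{-1}$ satisfies
$$\|\tilde\Delta\|_F\le\|\tilde H\|_F+2\operatorname{tr}(B^*H^2).$$
So $\|\tilde\Delta\|_F\le\sqrt\varepsilon/8$ outside an event of probability at most $Kn^2/(N\varepsilon)$. Now apply Lemma 3.2 and (2.2).

**(ii)** Some $D\in\mathcal S$ has exactly $k$ negative eigenvalues, with $r/2\le k<n$. We show that $\tau^*:=\sup_\Sigma\tau(\Sigma)\ge k(k+1)/2$, which exceeds $r^2/8$. The second assertion then follows from Proposition 3.3.

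Let $W_t$ be the diffusion with generator $\mathcal L$ started at $I$, and let $e^{x_1(t)}\ge\dots\ge e^{x_n(t)}$ be its eigenvalues. Its law is invariant under orthogonal conjugation. Almost surely the eigenvalues are distinct for $t>0$, and $x_i(t)/t\to(n+1-2i)/2$; see [15], where the generator is $2\mathcal L$. In particular the span $F_t$ of the top $k$ eigenvectors is a uniformly distributed subspace.

For any $\Sigma_0$, the process $\Sigma_t=\Sigma_0^{1/2}W_t\Sigma_0^{1/2}$ also has generator $\mathcal L$. Lemma 3.5, Itô's formula and Fatou's lemma give
$$\mathbb Ev(\Sigma_t)\le v(\Sigma_0)+\tau^*t.\tag{3.4}$$

Let $\Pi$ be the projection onto the negative eigenspace of $D$, and fix $p<1$. Almost surely $\Pi$ is positive definite on a uniformly random $k$-dimensional subspace. So there is $\kappa\in(0,1)$ such that, with probability at least $p$, $y^\top\Pi y\ge2\kappa|y|^2$ for all $y\in F_t$. Choose $\Sigma_0$ commuting with $D$ so that the negative eigenvalues of $D_0=\Sigma_0^{1/2}D\Sigma_0^{1/2}$ equal $-1$ and the others lie in $[0,\kappa]$.

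On the event just described, $y^\top D_0y\le-\kappa|y|^2$ for $y\in F_t$. Since $\|D_0\|_2\le1$, it follows that
$$D_0\preceq-\tfrac\kappa2\,\Pi_t+\kappa'(I-\Pi_t),\qquad\kappa':=1+2/\kappa,$$
where $\Pi_t$ is the projection onto $F_t$. Evaluating $2u_{\Sigma_t}$ at $e^{-x_{k+1}(t)}D/(2\kappa')$ gives
$$v(\Sigma_t)\ge\sum_{i=1}^k\big(x_i(t)-x_{k+1}(t)\big)+k\log\frac{\kappa}{4\kappa'}-n\log2.$$
Divided by $t$, the right side tends to $k(k+1)/2$. As $v\ge0$, we get $\liminf_{t\to\infty}\mathbb Ev(\Sigma_t)/t\ge pk(k+1)/2$. Compare with (3.4) and let $p\to1$. ∎

## 4. Exponential Utility Maximization

Let $Z\sim\mathcal N(0,\Sigma)$ collect all market increments up to the investment horizon. A trading strategy that is linear in past increments has terminal wealth $V=-\frac12Z^\top CZ$, where $C$ is symmetric with zero diagonal. Any linear family of such strategies is an admissible subspace $\mathcal S$, and
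$$-\log\mathbb E\,e^{-V}=u_\Sigma(C).$$
Thus $u_\Sigma$ is the certainty equivalent at unit risk aversion. The regret is the amount the investor loses because she has seen only $N$ past paths and does not know $\Sigma$. The threshold $\chi$ is twice the variance of the optimal wealth under the pricing measure $\mathcal N(0,B^*)$. By (2.1) it is comparable to the optimal certainty equivalent, so a more profitable market requires more data.

In the model of [3, Section 4], each position is an arbitrary measurable function of prescribed linear signals. There $\mathcal S$ is spanned by the products of one signal with one traded increment, and $C^*$ is optimal among all admissible strategies, linear or not [3, Proposition 4.1].

**Corollary 4.1.** *For every information structure of this kind, every $N$ and every $\varepsilon\in(0,1]$,*
$$\mathbb P\big(\mathcal R_\Sigma(\hat C)>\varepsilon\big)\le\frac{Km}{N\varepsilon},$$
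*where $K$ depends only on an upper bound for $\omega$.*

*Proof.* The subspace has a basis of matrices of rank at most two. So $C^*$ has rank at most $2m$, and $\chi\le2\omega^2m$. If $N\ge4\omega^2m$, Theorem 2.1(ii) applies with $\delta=\frac12$. Otherwise the bound is trivial. ∎

The threshold becomes the binding constraint when a few parameters govern trading on many dates, as for the parametric policies of [2].

**Example 4.2 (Reversion to the opening price).** Consider $k$ days with $\ell\ge3$ trading times each, so that $n=k\ell$. The investor holds a fixed multiple of the price change since the opening of the day. Then $\mathcal S$ is spanned by
$$C=I_k\otimes\frac{\mathbf 1\mathbf 1^\top-I_\ell}{\ell-1}.$$
For $A=I+C$ we have $B^*=I$, $C^*=C$, $\omega=2$, $\chi_+=k$ and $\chi=k\ell/(\ell-1)$.

Fix $\delta\in(0,1)$ and let $k,\ell\to\infty$. With $(1+\delta)k$ paths, the certified rule of Remark 2.6 has regret $O(1/k)$ in probability, although $N/n\to0$. It also avoids utility $-\infty$ with probability tending to one, uniformly over all markets. With $(1-\delta)k$ paths, Theorem 3.1 shows that every rule with this last property loses a fixed fraction of the optimal value with probability bounded away from zero. So the constant $1$ in the threshold $N=\chi$ cannot be lowered.

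**Example 4.3 (Remembering one increment).** Suppose that the investor remembers only the latest increment. Then $\mathcal S$ consists of the tridiagonal matrices with zero diagonal, and $m=n-1$. By Corollary 4.1, order $n/\varepsilon$ paths suffice when $\omega$ is bounded. By Theorem 3.4, the worst case needs order $n^2/\varepsilon$ paths, as many as with perfect recall.

Here the worst case occurs already in a well-conditioned market. Let $T$ be the adjacency matrix of the path, and set
$$B^*=I+\tfrac14(\mathbf 1\mathbf 1^\top-T)\in\mathcal S^\perp,\qquad C^*=\tfrac18T,\qquad A=(B^*)^{-1}+C^*.$$
Write $x=te+y$ with $e=\mathbf 1/\sqrt n$ and $y\perp e$. Then $\frac23|y|^2\le x^\top(B^*)^{-1}x\le2|x|^2$. Since $e^\top Te\ge1$ and $|Te-2e|\le1$, we also have $x^\top Tx\ge\frac12t^2-4|y|^2$. Hence $\frac1{16}I\preceq A\preceq\frac94I$ and $\max_ib_i\ge n/64$. Taking $C^*/\sqrt\chi$ as the first basis vector gives $\tau\ge\sum_ib_i^2(b_i-1)^2/\chi$. This is of order $n^2$, because $\chi\le n^2$.

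## 5. Conclusion

The orthogonality that defines the inverse decomposition also protects its constrained component from high-dimensional sampling bias. For bounded $\omega$, order $m/\varepsilon$ observations suffice once the threshold $\chi$ is passed, and success can be verified from the data. Without a bound on $\omega$, restricting the strategy space does not improve the order of the worst-case sample size, as long as one strategy of large rank remains.

Three questions are left open. Theorem 2.1 exhibits the transition only when $m$ is small compared with $N$, and we do not know how far beyond this range it persists. We have not determined what other rules can achieve for $\chi_+<N<\chi$, nor the best dependence of the constants on $\omega$. Finally, our lower bounds concern rules that output linear strategies, and our proofs use Gaussian data. The factorization (2.7) uses only orthogonality, which suggests that the threshold holds for other distributions.

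## Appendix A. Proofs of the lemmas on Gaussian matrices

We use Bernstein's inequality [20]: for a standard Gaussian vector $g$ and a symmetric matrix $F$,
$$\mathbb P\big(|g^\top Fg-\operatorname{tr}F|\ge t\big)\le2\exp\big(-c\min\{t^2/\|F\|_F^2,\ t/\|F\|_2\}\big),\tag{A.1}$$
where $c>0$ is absolute. We also use that the unit sphere of a $d$-dimensional normed space has a $\theta$-net of at most $(1+2/\theta)^d$ points.

*Proof of Lemma 2.3.* All constants are absolute. Each estimate below fails with probability at most $Ke^{-cN}$, provided $N\ge K_0m$.

*Upper bound.* Let $\|D\|_*=1$. Then $\|D\|_2\le1$, $\|D\|_F^2\le N$ and $|\operatorname{tr}D|\le N$. For a unit vector $e$, the variable $e^\top X^\top DXe$ has the law of $g^\top Dg/N$. By (A.1), its modulus exceeds $1+t$ with probability at most $2e^{-cNt}$ for $t\ge1$. Take $t$ a large constant, a $\frac14$-net for $e$ and a $\frac12$-net for $D$. This gives $\|X^\top DX\|_2\le K\|D\|_*$ on $\mathcal S$.

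*Frobenius lower bound.* Split the columns as $X=(X',X'')$, with at least $N/3$ columns in each block. For a fixed matrix $F$ with $n$ columns, (A.1) shows that $\|FX'\|_F^2$ is within ten percent of its mean, which is at least $\|F\|_F^2/3$. By a $\frac14$-net, $\|FX'\|_F\ge\|F\|_F/2$ holds simultaneously on any fixed space of such matrices of dimension at most $m$.

Apply this to $\mathcal S$ and $X'$. Then apply it, conditionally on $X'$, to $X'^\top\mathcal S$ and $X''$. We obtain
$$\|X^\top DX\|_F\ge\|X'^\top DX''\|_F\ge\|D\|_F/4,\qquad D\in\mathcal S.$$
Moreover, (A.1) and a $\frac12$-net give $|\operatorname{tr}(X^\top DX)-\operatorname{tr}D|\le2\|D\|_F$ on $\mathcal S$. Hence $|\operatorname{tr}D|/\sqrt N\le9\|X^\top DX\|_F$, which proves the first inequality of the lemma.

*Operator lower bound.* The first inequality gives $|D|_N/\sqrt N\le K\|X^\top DX\|_2$ on $\mathcal S$. For fixed $F$, testing against its top left singular vector shows that $\|FX'\|_2\ge\|F\|_2/2$. Using this twice gives $\|X^\top DX\|_2\ge\|D\|_2/4$ for fixed $D$, and hence for all $D$ in a $\theta$-net of the unit sphere of $\|\cdot\|_*$. Thus $\|X^\top DX\|_2\ge1/K$ on the net, with $K$ independent of $\theta$. For a small constant $\theta$, the upper bound extends this to the whole sphere. ∎

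*Proof of Lemma 2.4.* We drop the subscript $C$.

**(i)** Chevet's inequality [5] gives $\mathbb E\|CX\|_2\le\|C\|_2+\|C\|_F/\sqrt N\le L$. By Gaussian concentration, $\mathbb P(\|CX\|_2>L(1+t))\le e^{-Nt^2/2}$. This proves the first claim and shows that $\mathbb E\|CX\|_2^4\le K$.

A direct computation gives $\mathbb E\|FX\|_F^2=\|F\|_F^2$ and $\mathbb E\|X^\top FX\|_F^2\le2|F|_N^2$. Moments of Gaussian polynomials of fixed degree are equivalent [7], so $\mathbb E\|X^\top FX\|_F^4\le K|F|_N^4$.

Let $\Gamma$ be the derivative of the matrix function $f$ at $X^\top CX$. In an eigenbasis it multiplies entries by divided differences of $f$, so its norm on $(\mathbb S^N,\|\cdot\|_F)$ is at most $\sup f'$. The gradients with respect to $X$ therefore satisfy
$$\|\nabla Y(F)\|_F\le K\big(\|FX\|_F+\|F^\top X\|_F+\|CX\|_2\|X^\top FX\|_F\big),\qquad\|\nabla\beta\|_F\le\frac KN\|CX\|_F.$$
The Poincaré inequality $\operatorname{Var}\varphi\le\frac1N\mathbb E\|\nabla\varphi\|_F^2$ and the bound $\|C\|_F^2\le L^2N$ give both variance estimates.

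**(ii)** We have $Y(F)=\operatorname{tr}(X^\top FXG)$. Gaussian integration by parts gives
$$\mathbb EY(F)=\frac1N\,\mathbb E\operatorname{div}_X(FXG)=\bar\beta\operatorname{tr}F+\frac1N\,\mathbb E\Theta,$$
where $\Theta$ is the trace of the linear map $\dot X\mapsto FX\,\Gamma(\dot X^\top CX+X^\top C\dot X)$.

Put $J=X^\top CFX$. By cyclicity, $\Theta$ is also the trace of $H\mapsto\Gamma(JH+HJ^\top)$ on $\mathbb S^N$. Hence $|\Theta|\le KN^2\|J\|_F$, whatever the value of $n$. Also
$$\mathbb E\|J\|_F^2\le2|CF|_N^2\le K\|F\|_F^2,$$
because $|\operatorname{tr}(CF)|\le L\sqrt N\|F\|_F$.

On the event $\lambda_{\max}(X^\top CX)<1-\eta$ we have $\Gamma(H)=GHG$, and (3.2) gives
$$\Theta=\operatorname{tr}G\,\operatorname{tr}(GJ)+\operatorname{tr}(G^2J)=N\beta\,Y(CF)+\operatorname{tr}(G^2J).$$
Off this event, which has probability at most $Le^{-N/L}$, both sides are at most $KN^2\|J\|_F$ in modulus. Furthermore $|\operatorname{tr}(G^2J)|\le K\sqrt N\|J\|_F$, and $|\operatorname{Cov}(\beta,Y(CF))|\le KN^{-3/2}\|F\|_F$ by part (i). Altogether
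$$\big|\mathbb EY(F)-\bar\beta\operatorname{tr}F-\bar\beta\,\mathbb EY(CF)\big|\le K\|F\|_F/\sqrt N,$$
which is (2.3).

On the same event $G=I+GX^\top CX$, so $N(\beta-1)-Y(C)=0$. This random variable has $L^2$ norm at most $KN$, and the Cauchy–Schwarz inequality gives (2.4). ∎

*Proof of Lemma 2.5.* We use Gordon's theorem [5] in the following form. Let $(U_{ij})$ and $(V_{ij})$ be finite centered Gaussian arrays with $\mathbb EU_{ij}U_{kl}\ge\mathbb EV_{ij}V_{kl}$, where equality holds whenever $i=k$. Then for all real numbers $t_{ij}$,
$$\mathbb P\big(\max_i\min_j(U_{ij}-t_{ij})>0\big)\le\mathbb P\big(\max_i\min_j(V_{ij}-t_{ij})>0\big).$$

The case $C=0$ is trivial. After a rotation and the deletion of zero eigenvalues, we may assume that $C$ is diagonal and invertible. Split $y=(y_+,y_-)$ according to the signs of its entries. Then
$$\lambda_{\max}(X^\top CX)=\max_{|e|=1,\;y_+}\ \min_{y_-}\ \big(2y^\top Xe-y^\top C^{-1}y\big).$$
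Let $\zeta$ be an independent standard Gaussian variable, and put
$$U(e,y)=\sqrt N\,y^\top Xe+|y|\zeta,\qquad V(e,y)=g^\top y+|y|\,h^\top e.$$
The covariance of $U$ minus that of $V$ equals $(|y||y'|-\langle y,y'\rangle)(1-\langle e,e'\rangle)$. This is nonnegative and vanishes for $e=e'$. So Gordon's theorem applies, with $i=(e,y_+)$ and $j=y_-$ ranging over finite sets.

On $\{\zeta\ge0\}$, which has probability $\frac12$ and is independent of $X$, we have $2y^\top Xe\le2U/\sqrt N$. On the other side,
$$\frac{2V}{\sqrt N}-y^\top C^{-1}y\le\frac{|h|^2}{N\gamma}+\frac{2g^\top y}{\sqrt N}-y^\top(C^{-1}-\gamma I)y.$$
The diagonal matrix $C^{-1}-\gamma I$ has the same signs as $C$. So the max-min of the right side over $y_+$ and $y_-$ equals
$$\frac{|h|^2}{N\gamma}+\frac{g^\top C(I-\gamma C)^{-1}g}{N}.$$
Let the finite sets become dense in $\{|e|=1,\ |y_\pm|\le R\}$, and then let $R\to\infty$. For each outcome, the optimal $y_\pm$ in both quadratic problems lie in these balls once $R$ is large. Both max-min values therefore converge almost surely, and the lemma follows. ∎
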